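# A short proof of the dimension and facet theorems for the triplet polytope of the single row facility layout problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sanjeevi and Kianfar showed that the triplet polytope of the single row facility layout problem with $n\ge 3$ departments has dimension $n(n-1)(n-2)/3$. They also showed that Amaral's inequalities on $\beta$ departments, with $\beta$ even and $4\le\beta\le n$, define facets of it. We give a short, self-contained proof of both results, for the polytope and for its two projections. It rests on one observation: an affine function that vanishes whenever a fixed department is at an end of the row is a weighted cut function of the set of departments to the left of that department. The same observation shows that every facet of the cut cone on $n-1$ points yields a facet of the triplet polytope.

**Keywords:** Single row facility layout problem; Betweenness; Polyhedron; Facet; Cut cone

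## 1. Introduction

An instance of the single row facility layout problem (SRFLP) consists of a set $N=\{1,\dots,n\}$ of departments, a length $l_i$ for each department, and a traffic intensity $t_{ij}$ for each pair. One seeks an ordering $\pi$ of the departments along a line that minimizes

$$\sum_{i<j}t_{ij}z^\pi_{ij},$$

where $z^\pi_{ij}$ is the distance between the centers of $i$ and $j$. The problem contains the minimum linear arrangement problem and is therefore NP-hard [7].

Exact methods include branch and bound [12], dynamic programming [10], semidefinite programming [3], and branch-and-cut with distance variables [2]. Amaral [1] proposed a formulation whose variables record which department of each triple lies in the middle, together with a family of valid inequalities. Sanjeevi and Kianfar [11] determined the dimension of the associated *triplet polytope* and showed that these inequalities define facets. Variables of this kind are also called betweenness variables. Their polytopes were studied by Oswald and Reinelt [9], and Caprara et al. [5] applied them to linear arrangement.

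Each of Amaral's inequalities singles out a department $d$. The variables with middle department $d$ form a cut vector on $N\setminus\{d\}$, a known connection (cf. [5]). In these variables the inequality is a pure hypermetric inequality. Such inequalities define facets of the cut cone, by work of Barahona and Mahjoub [4]; see also [6]. Amaral and Letchford [2] and Letchford et al. [8] have related the cut cone to layout polyhedra in distance variables.

This note gives a shorter proof of the results of [11], the only earlier proof of the facet theorem known to us. That proof determines the coefficients of a hyperplane through the face triple by triple, with three cases according to how the triple meets the inequality. It does so for $\beta=4$ and then adapts the argument to general $\beta$. We instead compare each ordering with the one obtained by moving $d$ to the front. All triples that avoid $d$ cancel, so their coefficients never need to be found. What remains is a cut function, which one identity determines for all $\beta$ at once.

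We keep the exchange of two adjacent departments used in [2,11], and we credit the points of overlap where they occur. No result of the papers above is assumed. In particular, the required property of cuts is proved directly.

Section 2 fixes the notation. Section 3 contains the main lemma and the dimension theorem, Section 4 treats the facets, and Section 5 closes with some remarks.

## 2. The polytopes and Amaral's inequalities

Throughout, $n\ge3$, and the indices in a single subscript are distinct. For a permutation $\pi$ of $N$, let $\zeta^\pi_{ijk}=1$ if $k$ lies between $i$ and $j$, and let $\zeta^\pi_{ijk}=0$ otherwise. The distance $z^\pi_{ij}=(l_i+l_j)/2+\sum_{k\ne i,j}l_k\zeta^\pi_{ijk}$ is affine in these variables. Let $P$ be the set of all vectors $\zeta^\pi$. The triplet polytope is $\operatorname{conv}(P)$.

Two projections are considered in [1,11]. Since $\zeta_{ijk}=\zeta_{jik}$, one may keep only the coordinates with $i<j$. This gives a set $P^1$ of vectors $\lambda^\pi$ with $3\binom n3$ coordinates. We treat $\lambda_{ijk}$ and $\lambda_{jik}$ as two names for one variable, and do the same for their coefficients. Each triple has exactly one middle department, so $P^1$ satisfies

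$$\lambda_{ijk}+\lambda_{ikj}+\lambda_{jki}=1\qquad(i<j<k).\tag{1}$$

Deleting the coordinates $\lambda_{ijk}$ with $i<j<k$ gives the second projection $P^2$. In both steps the deleted coordinates are affine functions of the retained ones. Hence $\operatorname{conv}(P)$, $\operatorname{conv}(P^1)$ and $\operatorname{conv}(P^2)$ are affinely isomorphic, and it suffices to work with $P^1$.

Let $\beta$ be even with $4\le\beta\le n$. Choose $d\in N$ and disjoint sets $S_1,S_2\subseteq N\setminus\{d\}$ with $|S_1|=\beta/2$ and $|S_2|=\beta/2-1$. Amaral's inequality, numbered (12) in [11], is

$$\sum_{\{p,q\}\subseteq S_1}\lambda_{pqd}+\sum_{\{s,t\}\subseteq S_2}\lambda_{std}\ \le\ \sum_{p\in S_1,\ s\in S_2}\lambda_{psd}.\tag{2}$$

The value $\beta=2$ is omitted because it gives $0\le0$. The case $\beta=4$ consists of the triangle inequalities

$$\lambda_{pqd}\le\lambda_{psd}+\lambda_{qsd},\tag{3}$$

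which are (8)–(10) in [11].

## 3. Dimension of the three polytopes

For an affine function

$$f(\lambda)=a_0+\sum_{i<j,\ k\ne i,j}a_{ijk}\lambda_{ijk},$$

we abbreviate $f(\lambda^\pi)$ to $f(\pi)$. Each triple contributes exactly one coefficient to $f(\pi)$, namely the one whose last index is its middle department.

Given a department $d$, put $V=N\setminus\{d\}$, and let $L(\pi)$ be the set of departments to the left of $d$ in $\pi$. Every subset of $V$ occurs as some $L(\pi)$. If $\sigma$ is a permutation of $V$, then $d\sigma$ and $\sigma d$ denote the permutations of $N$ obtained by placing $d$ first and last.

Part (a) of the next lemma corresponds to Lemma 1 of [11]. Part (b) is the step that shortens the facet proof.

**Lemma 1.** *Fix $d\in N$, and let $f$ be an affine function such that $f(\pi)=0$ whenever $d$ is first or last in $\pi$. Then:*

(a) *$a_{dpq}=a_{dqp}$ for all distinct $p,q\in V$.*

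(b) *With $c_{pq}=c_{qp}=a_{pqd}-a_{dpq}$, every permutation $\pi$ satisfies*

$$f(\pi)=\sum_{p\in L(\pi),\ q\in V\setminus L(\pi)}c_{pq}.$$

**Proof.** Moving $d$ affects only the triples that contain $d$. If $p$ precedes $q$, the triple $\{d,p,q\}$ contributes $a_{dqp}$, $a_{pqd}$ or $a_{dpq}$ according as $d$ is before, between or after $p$ and $q$. Thus, for every permutation $\sigma$ of $V$,

$$0=f(d\sigma)-f(\sigma d)=\sum_{p\text{ before }q\text{ in }\sigma}(a_{dqp}-a_{dpq}).$$

Take $\sigma$ with a given pair $p,q$ adjacent, and exchange the two. The term of this pair changes sign and no other term changes, so this term is zero. This proves (a).

Now move $d$ from the front, where $f$ vanishes, to its position in $\pi$. By (a), the contribution of $\{d,p,q\}$ changes only if $d$ ends up between $p$ and $q$, and it then changes by $c_{pq}$. This proves (b). □

**Theorem 2.** *For $n\ge3$, the polytopes $\operatorname{conv}(P)$, $\operatorname{conv}(P^1)$ and $\operatorname{conv}(P^2)$ have dimension $n(n-1)(n-2)/3$.*

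**Proof.** If $f$ vanishes on $P^1$, then Lemma 1(a) applies to every $d$, so the three coefficients of each triple are equal. Subtracting multiples of the equations (1) from $f$ therefore leaves a constant, which must be zero. Hence (1) defines the affine hull of $P^1$. These $\binom n3$ equations have disjoint supports, so the dimension is $3\binom n3-\binom n3=n(n-1)(n-2)/3$. The other two polytopes are affinely isomorphic to $\operatorname{conv}(P^1)$. □

## 4. Facets

Fix an inequality (2). Give $v\in V$ the weight $w_v=1$ if $v\in S_1$, the weight $w_v=-1$ if $v\in S_2$, and the weight $w_v=0$ otherwise. Write $w(A)=\sum_{v\in A}w_v$, so that $w(V)=1$. Then (2) reads $g(\lambda)\ge0$, where

$$g(\lambda)=-\sum_{\{u,v\}\subseteq V}w_uw_v\lambda_{uvd}.$$

For $L=L(\pi)$ we have

$$g(\pi)=-w(L)\,w(V\setminus L)=w(L)\bigl(w(L)-1\bigr).\tag{4}$$

Since $w(L)$ is an integer, (2) is valid, and it holds with equality exactly when $w(L)\in\{0,1\}$. We call such a set $L$ *tight*. This is the usual computation for hypermetric inequalities [6], and it also appears as Lemma 6 of [11].

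**Theorem 3.** *For even $\beta$ with $4\le\beta\le n$, every inequality (2) defines a facet of $\operatorname{conv}(P^1)$. In particular, the triangle inequalities (3) define facets.*

**Proof.** The face $F$ defined by (2) is nonempty because $\emptyset$ is tight. It is proper because $\{s\}$ is not tight for $s\in S_2$. So $F$ lies in some facet, defined by an inequality $f\ge0$. It suffices to show that $f=Kg$ on $P^1$ for a constant $K$. Indeed, $K\neq0$ since $f$ does not vanish on all of $P^1$, so that facet is $F$.

The sets $\emptyset$ and $V$ are tight, so Lemma 1 applies to $f$. For disjoint $A,B\subseteq V$, put

$$c(A,B)=\sum_{u\in A,\ v\in B}c_{uv},\qquad h(A)=c(A,V\setminus A).$$

Then $f(\pi)=h(L(\pi))$, and $h$ vanishes on tight sets. We claim that

$$c(A,\{v\})=0\qquad\text{whenever }w(A)=0\text{ and }v\in V\setminus A.\tag{5}$$

If $B$ is tight and disjoint from $A$, then $A$, $B$ and $A\cup B$ are all tight, and so

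$$2c(A,B)=h(A)+h(B)-h(A\cup B)=0.$$

For $w_v\ge0$, take $B=\{v\}$. For $w_v=-1$, choose $q\in S_1\setminus A$, which exists because $w(V\setminus A)=1$. Take $B=\{q,v\}$ and $B=\{q\}$, and subtract. This proves (5).

Taking $A=\{u\}$ in (5) gives $c_{uv}=0$ whenever $w_u=0$. Taking $A=\{p,s\}$ with $p\in S_1$ and $s\in S_2$ gives $c_{pv}=-c_{sv}$ for all $v\in V\setminus\{p,s\}$. Hence

$$c_{ps}=-c_{pq}=c_{qs}\quad(q\in S_1\setminus\{p\}),\qquad c_{ps}=-c_{st}=c_{pt}\quad(t\in S_2\setminus\{s\}).\tag{6}$$

So $c_{ps}$ has a constant value $K$ on $S_1\times S_2$, and $c_{uv}=-K$ on pairs inside $S_1$ or inside $S_2$. Thus $c_{uv}=-Kw_uw_v$ for all distinct $u,v\in V$. By Lemma 1(b) and (4), $f=Kg$ on $P^1$. □

**Corollary 4.** *For even $\beta$ with $4\le\beta\le n$, the inequalities (2), written in the variables $\zeta$, define facets of $\operatorname{conv}(P)$. Their projections define facets of $\operatorname{conv}(P^2)$.*

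**Proof.** The affine isomorphisms of Section 2 map facets to facets. □

This completes the proof of the results of [11]. Lemma 1 has one further consequence, which was not needed above. For $L\subseteq V$, let $\delta(L)$ be the 0–1 vector indexed by the pairs of $V$ whose entry is 1 exactly when $L$ contains one member of the pair. The *cut cone* on $V$ is the cone generated by these vectors.

**Corollary 5.** *Let $n\ge3$ and $d\in N$. An inequality $\sum_{\{p,q\}\subseteq V}c_{pq}\lambda_{pqd}\ge0$ defines a facet of $\operatorname{conv}(P^1)$ if and only if $\sum_{\{p,q\}\subseteq V}c_{pq}x_{pq}\ge0$ defines a facet of the cut cone on $V$.*

**Proof.** Let $E$ be the set of vectors $\lambda^\pi$ with $d$ first or last. We have $\lambda^\pi_{pqd}=\delta(L(\pi))_{pq}$, and every $L\subseteq V$ occurs. So one inequality is valid if and only if the other is, and the first holds with equality on $E$. By Lemma 1, every face of $\operatorname{conv}(P^1)$ containing $E$ is defined by an inequality of this form.

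In both polyhedra, the face defined by $c$ is determined by the family $\{L:\ c\cdot\delta(L)=0\}$, and inclusion of faces is inclusion of these families. Hence the maximal proper faces containing $E$ correspond to the maximal proper faces of the cone. □

## 5. Conclusions

The dimension theorem and the facet theorem both follow from moving a single department along the row. Lemma 1(a) gives the affine hull. Lemma 1(b) turns the facet question into one about cuts, and identity (5) answers it.

Identity (5) also supplies a step that needs more justification in [11]. There, each of the two-term relations in (6), numbered (42) and (43), is attributed to the substitution of a single permutation. For $\beta\ge6$ such a substitution produces a longer sum. For example, a permutation with $L(\pi)=\{p\}$ gives a relation among $\beta-2$ coefficients. The relations themselves are correct, as shown above.

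Corollary 5 covers only inequalities with zero right-hand side and a single middle department. It does not extend to all facets of the cut polytope: as observed in [11], the inequality $\lambda_{ijd}+\lambda_{jkd}+\lambda_{ikd}\le2$ is not facet-defining in general. Any facet of the triplet polytope not given by Corollary 5 must, for every department $d$, miss some ordering that has $d$ at an end.
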